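# The Quantum Query Complexity of Learning DFA with DFA Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known algorithms learn an $n$-state deterministic finite automaton over $k$ letters with $O(kn^2+n\log m)$ membership and equivalence queries, where $m$ bounds the length of counterexamples. We give a polynomial time, bounded error quantum learner that asks $O(kn^{3/2}+n\log m)$ quantum membership queries and fewer than $2n$ classical equivalence queries. The term $kn^{3/2}$ is optimal: a quantum learner with classical equivalence queries needs $\Omega(kn^{3/2})$ queries in total if its hypotheses are automata with at most $kn^2/40$ states. Moreover, equivalence queries can hardly replace membership queries. For $k$ at most polynomial in $n$, a learner that asks polynomially many equivalence queries with automata of polynomial size, even in superposition, still needs $\Omega(kn^{3/2}/\log^2 n)$ membership queries.

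## 1. Introduction

In Angluin's model [2], a learner identifies a deterministic finite automaton (dfa) by asking two kinds of questions. A membership query asks whether a string is accepted. An equivalence query proposes a dfa, and is answered by "yes" or by a counterexample. Throughout, the target has at most $n$ states, the alphabet has $k\ge2$ letters, and counterexamples have length at most $m$. The following bound has stood since the early nineties, and later algorithms [10, 21] have the same worst case.

**Proposition 1.1.** [11, 18] Dfa are learnable in polynomial time with $n$ equivalence queries and $O(kn^2+n\log m)$ membership queries.

Balcázar, Díaz, Gavaldà, and Watanabe [5] asked how many queries of each kind are needed, and whether one kind can be saved by spending more of the other. For the binary alphabet they obtained these answers.

**Proposition 1.2.** [5]

(1) A polynomial time learner can do with $O(n/\log n)$ equivalence queries, but not with $o(n/\log n)$.

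(2) No polynomial time learner switches between the two kinds of queries only $o(n/\log^2n)$ times. In particular, none asks only $o(n/\log^2 n)$ membership queries.

This settles the matter for equivalence queries, but leaves a nearly linear gap for membership queries. Lower bounds on combinations of the two counts appear in [4, 14]. No bound that holds for arbitrary hypotheses can push the total above $O(kn\log n)$, because the halving algorithm [16] attains that number with enormous hypotheses. A stronger bound has to use the size of the hypotheses.

We determine the number of membership queries, up to logarithmic factors, for polynomial time learners that may ask them in superposition. This is the standard quantum form of a membership query [19], and it is available whenever the target can be run as a circuit.

First, we give a learner with $O(kn^{3/2}+n\log m)$ membership queries and fewer than $2n$ classical equivalence queries (Theorem 3.1). Its quantum searches fail with constant probability, and it never corrects the errors left over from a stage. Each error costs at most one redundant state, so no logarithmic factor is spent on error reduction.

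Second, we prove that $\Omega(kn^{3/2})$ queries in total are necessary when equivalence queries are classical and hypotheses have at most $kn^2/40$ states (Theorem 4.1). Under the same restriction classical learners need $\Omega(kn^2)$ queries, so the speed-up is provable.

Finally, we consider the trade-off in both directions. For $k$ at most polynomial in $n$, polynomially many equivalence queries with dfa of polynomial size save at most a factor $O(\log^2n)$ in membership queries, even if they are asked in superposition (Theorem 5.1). In the other direction, the barrier of Proposition 1.2 (1) survives quantum membership queries (Theorem 5.4).

To our knowledge, no subquadratic learner with polynomial size dfa hypotheses has been published. Nor do we know of a published lower bound of the form $n^{1+\epsilon}$ on the total number of queries of such learners, classical or quantum. The paper [17] treats a different problem, in which the target itself is a quantum automaton.

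Several ingredients are borrowed. Our learner is built on the classification trees of [11] and the counterexample analysis of [18]. Guessing the answers and searching for a wrong guess is a technique from [13, 15]. The counterexamples in our lower bounds follow the idea of approximate fingerprints [3], which is also used in [5] and is related to the certificates of [9]. The main tool, Lemma 4.2, is a strong direct product theorem in the sense of [12], proved by a form of the multiplicative adversary method [20].

## 2. Preliminaries

Let $\Sigma=\{0,1,\dots,k-1\}$, and let $\lambda$ be the empty string. We write $L(z)=1$ if the target accepts $z$, and $L(z)=0$ otherwise. All dfa are complete, logarithms are binary, and all hidden constants are absolute unless we say otherwise.

**Quantum Query Learning**

We use the bounded learning model of [5]. The learner is given $k$, $n$, and a length bound $m\ge2$. A *teacher* is a function of the target and of a hypothesis dfa $H$. It returns a string of length at most $m$ on which the two disagree, or "yes" if there is none.

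A *quantum membership query* applies the map $|z,\beta\rangle\mapsto|z,\beta\oplus L(z)\rangle$. A *classical equivalence query* submits one classically described dfa. A *quantum equivalence query* adds the teacher's answer for $H$ bitwise to an answer register, on a superposition of hypotheses $H$.

**Definition 2.1.** A *quantum learner* is a quantum algorithm with quantum membership queries and with equivalence queries that, for every target with at most $n$ states and every teacher, outputs with probability at least $2/3$ a dfa agreeing with the target on $\Sigma^{\le m}$.

**Remark.** Size restrictions on hypotheses apply to the output as well. Query bounds refer to the worst case. We enforce them by counters, so that they also hold when the answers are illegal. The learner of Section 3 learns exactly if the teacher says "yes" only to exact hypotheses.

We use the following known results.

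**Proposition 2.2.**

(1) [7] Suppose that $j$ out of $P$ items are marked, where $1\le j\le P/2$, and let $R\ge\sqrt{P/j}$ be an integer. Grover's algorithm, run for a uniformly random number of iterations below $R$, finds a marked item with probability at least $1/4$.

(2) [8] The minimum of a table of size $\nu$ can be found with probability at least $1/2$ using $O(\sqrt\nu)$ quantum queries.

(3) [6] Let two oracles differ only on a set $B$ of queries, and let $P_B$ project onto those queries. If $\psi_e$ and $\psi'_e$ are the states of an algorithm just before its $e$th call to the respective oracle, then $\|\psi_e-\psi'_e\|\le2\sum_{e'<e}\|P_B\psi'_{e'}\|$.

(4) [22] With $M$ quantum queries, one uniformly random marked item out of $P$ is found with probability at most $(2M+1)^2/P$.

(5) [15] If a decision tree of depth $T$ receives at most $G\ge1$ positive answers on every input, then its leaf can be computed with probability at least $2/3$ using $O(\sqrt{TG})$ quantum queries.

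## 3. A Subquadratic Learner

**Theorem 3.1.** There is a quantum learner such that

(a) it asks fewer than $2n$ equivalence queries, all classical and with fewer than $2n$ states,

(b) it asks $O(kn^{3/2}+n\log m)$ membership queries, and

(c) it runs in time polynomial in $k$, $n$, and $m$.

We need a search procedure that is very unlikely to overlook many solutions.

**Lemma 3.2.** Let $j$ elements of a set $U$ be marked, where $j$ is unknown. There is a procedure *Search* that returns either a marked element or "none", using $O(\sqrt{|U|/(j+1)})$ queries in expectation. If $j\ge1$, it returns "none" with probability at most $(2j)^{-10}$.

**Proof.** We may assume that $U$ is not empty. Pad it with unmarked elements to size $P$, the least power of $4$ with $P\ge2|U|$. For $R=1,2,4,\dots,\sqrt P$, make 80 trials as in Proposition 2.2 (1). Check each result with one query, and stop at the first marked one. The cost is always $O(\sqrt P)$.

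Let $j\ge1$. Each value $R\ge\sqrt{P/j}$ fails with probability at most $(3/4)^{80}<2^{-30}$. Hence the expected cost is a geometric sum of order $\sqrt{P/j}$. The number of such values is $\lfloor(\log j)/2\rfloor+1\ge(\log 2j)/3$, which gives the failure bound. □

The learner keeps a set $S\subseteq\{\lambda\}\cup S\Sigma$ and a binary tree whose inner nodes are labeled by strings. Every string of $\{\lambda\}\cup S\Sigma$ is placed at a leaf, and each leaf holds exactly one member of $S$.

A string $y$ is *well placed* if, at every ancestor of its leaf, the path to the leaf takes the branch $L(ye)$, where $e$ is the label of that ancestor. Otherwise $y$ is *misplaced*.

The hypothesis $H$ has state set $S$ and initial state $\lambda$. A state $s$ is accepting if $L(s)=1$, which costs one query to decide. The letter $a$ leads from $s$ to the member of $S$ at the leaf of $sa$. Figure 1 shows the algorithm.

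1. let $S=\{\lambda\}$, and place $\{\lambda\}\cup\Sigma$ at a single leaf;
2. **while** $|S|<2n$ **do**
3. $\quad$ ask $H$ as an equivalence query; **if** the answer is "yes" **then** output $H$ and halt;
4. $\quad$ find $y\in S\Sigma$ and $s\in S$ at the same leaf, and $e$ with $L(ye)\ne L(se)$;
5. $\quad$ split this leaf by $e$, and add $y$ to $S$;
6. $\quad$ insert the strings $ya$, $a\in\Sigma$, into the tree;
7. **od**; give up.

Figure 1: The quantum learner

Line 4 is the binary search of [18]. Let $v_1\cdots v_h$ be the counterexample, and let $s_i$ be the state of $H$ after $i$ letters. The bit $L(s_iv_{i+1}\cdots v_h)$ has different values at $i=0$ and $i=h$. With $O(\log m)$ queries we find $i$ such that its values at $i-1$ and $i$ differ. We take $y=s_{i-1}v_i$, $s=s_i$, and $e=v_{i+1}\cdots v_h$. This works whether or not the strings are well placed. Since $y\ne s$ and they share a leaf, $y\notin S$.

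The next two lemmas implement Lines 5 and 6. Their bounds hold conditionally on any earlier history.

**Lemma 3.3.** Line 5 can be done so that the expected number of strings sent to the wrong child is below $1/400$. If the children receive $p_0$ and $p_1$ strings, the expected number of queries is $O(\mathbf E\sqrt{p_0p_1})$.

**Proof.** Send $y$ and $s$ to their children. Among the remaining strings $z$ of the leaf, use Search alternately to find one with $L(ze)=0$ and one with $L(ze)=1$, and send each string found to its child. When a search for the value $\beta$ returns "none", send all remaining strings to child $1-\beta$.

For each $\beta$, successive calls have strictly decreasing numbers $j$ of marked elements, and a failure sends $j$ strings to the wrong child. So the expected number of such strings is at most $2\sum_{j\ge1}j(2j)^{-10}<1/400$.

Let $p=p_0+p_1$. For each $\beta$ there are at most $\min(p_0,p_1)$ calls, with distinct values of $j$. Their conditional expected costs $O(\sqrt{p/(j+1)})$ therefore add up to $O(\sqrt{p\min(p_0,p_1)})=O(\sqrt{p_0p_1})$. □

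**Lemma 3.4.** Line 6 can be done with $O(k\sqrt n)$ expected queries, so that the expected number of misplaced new strings is below $1/400$.

**Proof.** We first place one string $z$ well with probability at least $1/2$. Start at the root. At a node with $\nu\ge2$ leaves below it, consider the path that always enters a child with the most leaves. It has fewer than $\nu$ inner nodes. Look for the first of them at which $z$ leaves the path, by running Proposition 2.2 (2) $\lceil\log(8n/\nu)\rceil$ times and keeping the best result. If there is none, stop at the end of the path. Otherwise continue from the child that is off the path.

Initially $\nu\le2n$, and each step at least halves $\nu$. Thus the error probability is at most $\sum\nu/(8n)\le1/2$, and the cost is $\sum O(\sqrt\nu\log(8n/\nu))=O(\sqrt n)$.

Place all $k$ new strings in this way. Consider the at most $2kn$ pairs consisting of a new string and an ancestor of its leaf. Mark a pair if the string has taken the wrong branch there. Apply Search to these pairs. If it finds a marked pair, place that string again from the root, and repeat. Stop at the answer "none".

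If $i$ new strings are misplaced, then at least $i$ pairs are marked. The number $i$ never increases, and the expected number of repetitions at each value is at most 2. So the expected cost is
$$\sum_{i=0}^kO\big(\sqrt{kn/(i+1)}+\sqrt n\big)=O(k\sqrt n).$$
The expected number of strings left misplaced is at most $\sum_{i\ge1}2i(2i)^{-10}<1/400$. □

**Proof of Theorem 3.1.** Any two well placed members of $S$ are distinguished by the label of their lowest common ancestor. Hence at most $n$ members of $S$ are well placed, and the learner gives up only if at least $n$ strings are misplaced. There are fewer than $2n$ iterations, and each misplaces fewer than $1/200$ strings in expectation. By Markov's inequality, the learner gives up with probability at most $1/100$.

Line 4 costs $O(n\log m)$ queries in total, and Line 6 costs $O(kn^{3/2})$ in expectation. For Line 5, note that after its own insertion a string only moves downward. Each pair of strings is thus separated by at most one split, so $\sum p_0p_1\le(2kn+1)^2$, where the sum is over all splits. By the Cauchy–Schwarz inequality,
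$$\sum\sqrt{p_0p_1}\le\sqrt{2n}\,(2kn+1)=O(kn^{3/2}).$$

Abort when Lines 5 and 6 exceed ten times this bound on their expected cost. The total failure probability is at most $1/100+1/10$, and (a) and (b) hold in the worst case. Every search runs over an explicit list of polynomially many strings of length at most $2n+m$, which gives (c). □

## 4. The Total Number of Queries

**Theorem 4.1.** Let $n$ be sufficiently large, $k\ge2$, and $m\ge2n$. Every quantum learner whose equivalence queries are classical and whose hypotheses have at most $kn^2/40$ states asks $\Omega(kn^{3/2})$ queries in total.

We first prove that it is hard to find many relations among the values of hidden permutations. Then we construct targets on which a learner is forced to find such relations. Both steps are stated in the generality needed for Section 5.

**Hidden Permutations**

Let $\pi=(\pi_1,\dots,\pi_{k-1})$ be a tuple of permutations of $\mathbb Z_w$. A *cell* is a pair $c=(a,u)$ with $1\le a<k$ and $u\in\mathbb Z_w$. Its value is $\pi(c)=\pi_a(u)$. There are $t=(k-1)w$ cells. For a parameter $f\ge1$, we consider two kinds of *tests*.

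- A *pair test* is a statement $\sigma(\pi(c))=\pi(c')$, where $c\ne c'$ and $\sigma$ is any permutation of $\mathbb Z_w$.
- A *single test* is a statement $\pi(c)\in Z$, where $|Z|\le f$.

Tests are *disjoint* if no two of them share a cell.

**Lemma 4.2.** There is a constant $C$ such that the following holds for all sufficiently large $w$ and all $k\ge2$, $f\ge1$, $q\ge1$. Let $\pi$ be uniformly random. An algorithm that makes $T$ quantum queries to the truth values of tests outputs $q$ disjoint true pair tests with probability at most
$$8^{-q}\exp\big(CT\sqrt{f/w}\big).$$

**Proof.** Defer all measurements, and keep $\pi$ in an additional register that starts in the uniform superposition. A *swap* $\tau$ exchanges the values of two cells $(a,u)$ and $(a,u')$. We regard it as a symmetric permutation matrix on this register. Put
$$N=\frac1w\sum_\tau(I-\tau),\qquad K=e^{8N}.$$
The matrix $N$ is positive semidefinite and annihilates the uniform vector. It commutes with every swap, because conjugation by a swap permutes the swaps. Also, $e^{-xN}$ is the transition matrix, for time $x$, of the random walk in which every swap occurs at rate $1/w$.

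Say that a swap *touches* a test if it involves one of the test's cells. At most $2w$ swaps touch a test. We use the following observation twice.

$(*)$ From any $\pi$, at most 3 swaps touch a given pair test and lead to a tuple that satisfies it. For a single test, the number is at most $f$.

Indeed, if a swap involves $c$ but not $c'$, then the value it must bring to $c$ is prescribed, so there is at most one such swap. The same holds with $c$ and $c'$ exchanged, and at most one swap involves both. For a single test, the swap must bring a value in $Z$.

**Claim 1.** Let $\Pi$ project onto the tuples that satisfy a given test, and let $R=I-2\Pi$. Then $\|KRK^{-1}\|\le1+O(\sqrt{f/w})$.

**Proof.** Write $N=N_0+N_1$, where $N_1$ collects the terms of the swaps that touch the test. The other swaps commute with $\Pi$ and with $N$. So $N_0$ commutes with $R$ and with $N_1$, and
$$KRK^{-1}=e^{8N_1}Re^{-8N_1},\qquad 0\preceq N_1\preceq4I.$$

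Let $A$ be the sum of the touching swaps. The nonnegative matrix $\Pi A(I-\Pi)$ has row sums at most $2w$, and column sums at most $3f$ by $(*)$. Its norm is therefore at most $\sqrt{6fw}$. This is also the norm of $A\Pi-\Pi A$, so
$$\|N_1R-RN_1\|\le2\sqrt{6f/w}.$$
For $0\le x\le8$, the derivative of $e^{xN_1}Re^{-xN_1}$ with respect to $x$ has norm at most $2e^{32}\sqrt{6f/w}$. Integrating from $x=0$ proves the claim. □ Claim 1

**Claim 2.** Let $\Pi$ project onto the tuples that satisfy $q$ given disjoint pair tests. Then $\|\Pi K^{-1}\|^2\le8^{-q}$.

**Proof.** The left side equals $\|\Pi e^{-16N}\Pi\|$. This matrix is symmetric and nonnegative, so its norm is at most its largest row sum. It suffices to show that, from any starting tuple, the walk satisfies all $q$ tests at time 16 with probability at most $8^{-q}$.

Any fixed $\lceil q/2\rceil$ of the tests are touched by at least $\lceil q/2\rceil(w-1)$ different swaps, whose total rate is at least $q/4$. So the probability that at least $q/2$ tests are never touched is at most $2^qe^{-4q}\le16^{-q}$.

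Call a step of the walk *lucky* if it touches one of the tests and that test is true afterwards. If a test is touched and is true at the end, then the last step touching it is lucky. A step touches at most two tests. Hence, in the remaining case, satisfying all tests requires at least $q/4$ lucky steps.

By $(*)$, lucky steps occur at rate at most $3q/w$ in every state. Their number is stochastically dominated by a Poisson variable of mean $48q/w$. It reaches $q/4$ with probability at most $(192e/w)^{q/4}$, which is at most $16^{-q}$ for large $w$. Finally, $2\cdot16^{-q}\le8^{-q}$. □ Claim 2

Let $\psi$ be the joint state of the algorithm and the additional register. Initially $\|K\psi\|=1$, and operations other than queries preserve this norm. With the answer qubit written in the Hadamard basis, a query is block diagonal, and each block is either $I$ or a reflection $R$ as in Claim 1. So at the end $\|K\psi\|^2\le\exp(CT\sqrt{f/w})$ for a constant $C$.

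Let $\psi_o$ be the component of the final state with output $o$, and let $\Pi_o$ project onto the tuples for which $o$ is correct. By Claim 2, the success probability is
$$\sum_o\|\Pi_oK^{-1}K\psi_o\|^2\le8^{-q}\sum_o\|K\psi_o\|^2=8^{-q}\|K\psi\|^2.\qquad\square$$

**The Target Automata**

A target consists of $r$ *modules* in series, each with $\ell$ *levels*. Level $j$ of module $i$, called level $(i,j)$, has its own tuple $\pi^{i,j}$ of $k-1$ permutations of $\mathbb Z_w$. All these tuples are chosen independently and uniformly.

The states are the triples $(i,\varphi,z)$ with $1\le i\le r$, $0\le\varphi\le2\ell$, and $z\in\mathbb Z_w$, together with one accepting state $(r+1,0,0)$ and a dead state. This makes $r(2\ell+1)w+2$ states. The initial state is $(1,0,0)$. From the accepting state every letter leads to the dead state. For $i\le r$, the letter $0$ adds one to $z$, and a letter $a\ne0$ leads from $(i,\varphi,z)$ to

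- $(i,\varphi+1,\pi^{i,\varphi+1}_a(z))$, if $\varphi<\ell$;
- $(i,\varphi+1,(\pi^{i,2\ell-\varphi}_a)^{-1}(z))$, if $\ell\le\varphi<2\ell$;
- $(i+1,0,0)$, if $\varphi=2\ell$ and $z=0$;
- the dead state, otherwise.

A *block* is a string that has exactly $2\ell+1$ nonzero letters and ends with one of them. It *passes* module $i$ if it leads from $(i,0,0)$ to $(i+1,0,0)$. A string is accepted exactly when it consists of $r$ blocks that pass the respective modules.

Level $j$ is used only by the $j$th and the $(2\ell+1-j)$th nonzero letters of a block. The part of the block strictly between them induces a permutation $\sigma$ of $\mathbb Z_w$, which we call a *middle permutation* of level $(i,j)$. It depends only on the block and on the levels above $j$ in module $i$. For $j=\ell$ it is a cyclic shift.

**Fact 1.** Fix all tuples except $\pi=\pi^{i,j}$. For every string $v$, either $L(v)$ does not depend on $\pi$, or it is the truth value of $\sigma(\pi(c))=\pi(c')$. Here the middle permutation $\sigma$ and the cells $c,c'$, which may be equal, are determined by $v$ and the fixed tuples.

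To see this, let $a$ and $a'$ be the two letters of the $i$th block that use level $j$. Let $u$ be the value of $z$ before $a$ is read. Let $u'$ be the unique value after $a'$ from which the rest of the block passes. Take $c=(a,u)$ and $c'=(a',u')$.

Next we describe likely counterexamples that can be produced without knowing the target. Let $X$ be the set of sequences
$$x=\big(x_0,(a_1,x_1),\dots,(a_\ell,x_\ell)\big),\qquad x_j\in\mathbb Z_w,\quad a_j\in\Sigma\setminus\{0\},$$
so that $|X|=wt^\ell$. Reducing exponents to $\{0,\dots,w-1\}$, put
$$\mathrm{pre}(x)=0^{x_0}a_10^{x_1}\cdots a_\ell0^{x_\ell},\qquad \mathrm{suf}(x)=0^{-x_\ell}a_\ell\cdots0^{-x_1}a_10^{-x_0}1.$$
For a given module $i$, define $z_0(x)=x_0$ and $z_j(x)=\pi^{i,j}_{a_j}(z_{j-1}(x))+x_j$. Then the block $\mathrm{pre}(x)\mathrm{suf}(y)$ passes if and only if $z_\ell(x)=z_\ell(y)$. In particular, $\mathrm{pre}(y)\mathrm{suf}(y)$ always passes. From now on, let
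$$q=\lfloor t/(64\ell)\rfloor .$$

**Lemma 4.3.** For every dfa $H$ with at most $|X|/2$ states and every state $p$ of $H$, there are an index $j=j(H,p)\in\{0,\dots,\ell\}$ and a distribution $D_{H,p}$ on pairs $(x,y)\in X^2$ with the following properties, for every target and every module $i$.

(1) The strings $\mathrm{pre}(x)$ and $\mathrm{pre}(y)$ lead from $p$ to the same state of $H$.

(2) If $j=0$, then $\mathrm{pre}(x)\mathrm{suf}(y)$ does not pass module $i$.

(3) If $j\ge1$, then $(x,y)$ and the levels below $j$ determine two cells $c,c'$. The block passes module $i$ if and only if $c\ne c'$ and the pair test $\pi^{i,j}(c)+x_j-y_j=\pi^{i,j}(c')$ is true.

(4) If $j\ge1$, then for any set of at most $2q$ cells, the probability that it contains $c$ or $c'$ is at most $1/4$.

**Proof.** Choose $x$ uniformly, and then choose $y$ uniformly subject to (1). Then $y$ is uniform as well. The probability of $x=y$ is the number of states of $H$ reached from $p$ by strings $\mathrm{pre}(x)$, divided by $|X|$, and so is at most $1/2$. Hence there is a $j$ such that, with probability at least $1/(2\ell+2)\ge1/(4\ell)$, the last component in which $x$ and $y$ differ has index $j$. Let $D_{H,p}$ be the distribution conditioned on this event.

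The components after $j$ apply the same bijection for $x$ and for $y$, so the block passes if and only if $z_j(x)=z_j(y)$. This gives (2).

For $j\ge1$, take $c=(a_j,z_{j-1}(x))$, and let $c'$ be the corresponding cell for $y$. If $c=c'$, then $x_j\ne y_j$ and the block does not pass. This gives (3).

Before conditioning, each of $c$ and $c'$ is a uniformly random cell. So the probability in (4) is at most $4\ell\cdot2\cdot2q/t\le1/4$. □

A *candidate* for $H$ is drawn as follows. Let $p_1$ be the initial state of $H$. For $i=1,\dots,r$, draw $(x^i,y^i)$ from $D_{H,p_i}$. Let $p_{i+1}$ be the state reached from $p_i$ by the *crossed block* $\mathrm{pre}(x^i)\mathrm{suf}(y^i)$. The block $\mathrm{pre}(y^i)\mathrm{suf}(y^i)$ leads to the same state.

If $p_{r+1}$ is accepting, the candidate is the concatenation of the crossed blocks. Otherwise it is the concatenation of the blocks $\mathrm{pre}(y^i)\mathrm{suf}(y^i)$, which every target accepts and $H$ rejects. We thus have the following.

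**Fact 2.** The distribution of a candidate does not depend on the target. A candidate is a counterexample unless all $r$ crossed blocks pass their modules. Its length is at most $r(2\ell+2)w$, which is less than twice the number of states of the target.

**Proof of Theorem 4.1.** Take $r=\ell=1$ and $w=\lfloor(n-2)/3\rfloor$. For large $n$ we have $kn^2/40\le(k-1)w^2/2=|X|/2$. All middle permutations are shifts, so by Fact 1 a membership query is either a pair test or a constant.

Suppose that the learner asks at most $Q$ queries. We may assume that it never repeats an equivalence query. For every $H$, draw an infinite sequence of independent candidates. The teacher answers with the first one that is a counterexample, and in any legal way if there is none. For fixed sequences this is a legal teacher.

We simulate the learner and this teacher using an oracle for tests, treating the output as one more equivalence query. Candidates are drawn when needed, and checking one costs at most one test query.

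The simulator keeps a collection of disjoint true pair tests, and stops when it has $q$ of them. Call a candidate *free* if $j(H,p_1)=0$ or its cells do not occur in the collection. By Lemma 4.3, each candidate is free with conditional probability at least $3/4$. A free candidate either answers the current equivalence query, or gives a true pair test, which we add to the collection.

So there are at most $Q+1+q$ free candidates, and the expected number of all candidates is at most $\frac43(Q+1+q)$. Abort after $8(Q+1+q)$ candidates. This happens with probability at most $1/6$.

A correct output has no counterexample. So whenever the learner would succeed, the simulator collects $q$ tests unless it aborts. It therefore succeeds with probability at least $2/3-1/6=1/2$, using $T\le9(Q+1+q)$ queries. Lemma 4.2 with $f=1$ gives $T=\Omega(q\sqrt w)$. Since $q=\Theta(kn)$ and $w=\Theta(n)$, we obtain $Q=\Omega(kn^{3/2})$. □

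**Corollary 4.4.** Consider learners with classical equivalence queries and hypotheses of at most $kn^2/40$ states, and let $2n\le m\le2^{k\sqrt n}$. The optimal total number of queries is $\Theta(kn^{3/2})$ for quantum learners, whereas classical randomized learners need $\Omega(kn^2)$.

**Proof.** The first statement follows from Theorems 3.1 and 4.1.

For a classical learner the simulator above is classical, and all its tests have the form $\pi(c)+\delta=\pi(c')$. Such a test need not be asked if $c$ and $c'$ are already connected by tests found to be true, because then $\pi(c')-\pi(c)$ is known. So the positive answers form a forest, and there are fewer than $t$ of them.

Apply Proposition 2.2 (5) for each setting of the random choices. This gives a quantum algorithm that finds $q$ disjoint true pair tests with probability at least $1/3$, using $O(\sqrt{Tt})$ queries. By Lemma 4.2, $Tt=\Omega(q^2w)$. Hence $T$ and $Q$ are $\Omega(kn^2)$. □

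## 5. Trading One Kind of Query for the Other

Theorem 4.1 leaves open whether many equivalence queries, or large hypotheses, can take over the work of the membership queries. The next theorem shows that they can do so only to a small extent.

**Theorem 5.1.** Let $n$ be sufficiently large, $k\ge2$, and $m\ge2n$. Let $\rho\ge1$ be an integer with $\rho\log(kn)\le n^{1/5}$. Suppose that a quantum learner asks at most $(kn)^\rho$ equivalence queries, classical or quantum, and that its hypotheses have at most $(kn)^\rho$ states. Then the number of its membership queries is
$$\Omega\left(\frac{kn^{3/2}}{\rho^{9/2}\log^2(kn)}\right).$$

The simulator can no longer afford to check candidates. We use many modules, so that a candidate is almost certainly a counterexample, and many levels, so that Lemma 4.3 covers large hypotheses. Put
$$b=\lceil\rho\log(kn)\rceil,\qquad \ell=2\rho,\qquad r=4b+14,\qquad w=\left\lfloor\frac{n-2}{r(2\ell+1)}\right\rfloor,\qquad f=3b.$$
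Then $b=O(n^{1/5})$, $w=\Omega(n^{3/5})$, and $q=\Omega(n^{2/5})$. For large $n$ we have $t^2\ge kn$, and hence $|X|/2\ge(kn)^\rho$.

**Remark.** Looping through one module would save states, but one membership query could then evaluate a long conjunction of tests. Conjunctions are known to give additional quantum speed-ups [1], and Lemma 4.2 does not cover them.

Call level $(i,j)$ *tame* if each of its middle permutations is the identity or has at most $f$ fixed points. This depends only on the levels above $j$. If level $(i,j)$ is tame and all other tuples are fixed, Fact 1 turns every membership query into a constant, a pair test, or a single test on $\pi^{i,j}$.

**Lemma 5.2.** With probability at least $9/10$, all levels are tame.

**Proof.** Level $(i,\ell)$ is tame, since its middle permutations are shifts. For $j<\ell$, a middle permutation of level $(i,j)$ has the form
$$\sigma(z)=\pi_{a'}^{-1}\big(\sigma'(\pi_a(z+u))\big)-u',$$
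where $\pi=\pi^{i,j+1}$ and $\sigma'$ is a middle permutation of level $(i,j+1)$. If $(a,u)=(a',u')$, then $\sigma$ is conjugate to $\sigma'$ and has the same number of fixed points. By downward induction on $j$, it suffices to bound the number of fixed points in all cases with $(a,u)\ne(a',u')$.

Fix the levels above $j+1$. The point $z$ is fixed exactly when the pair test $\sigma'(\pi_a(z+u))=\pi_{a'}(z+u')$ is true. Each of these $w$ tests shares a cell with at most two others. So more than $3b$ fixed points would give $b$ disjoint true tests.

Exposing values one at a time shows that $b$ given disjoint pair tests are all true with probability at most $(w-2b)^{-b}\le(2/w)^b$. Thus $\sigma$ has more than $3b$ fixed points with probability at most $\binom wb(2/w)^b\le2^b/b!$.

With runs of zeros counted modulo $w$, each level has at most $(kw)^{2\ell}\le2^{4b}$ middle parts of blocks. The total failure probability is at most $r\ell\,2^{5b}/b!$. This is below $1/10$ for large $n$, because $b\ge\log n$ and $r\ell=O(b^2)$. □

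**Proof of Theorem 5.1.** Suppose that the learner asks at most
$$M=\frac q{2C}\sqrt{w/f}$$
membership queries, where $C$ is the constant of Lemma 4.2. We derive a contradiction. The theorem follows, because $w=\Theta(n/(b\rho))$ and $q=\Theta(kw/\rho)$ give $M=\Theta(kn^{3/2}/(b^2\rho^{5/2}))$.

We may assume that the learner asks exactly $E\le2^b$ equivalence queries and leaves its output in the hypothesis register. *Time $e$* is the moment just before the $e$th equivalence query, and time $E+1$ is the end.

Call $H$ *close* to the target if, for some state $p$ and some module $i$, a crossed block drawn from $D_{H,p}$ passes module $i$ with probability at least $1/2$. If $H$ is not close, then by Fact 2 a candidate fails to be a counterexample with probability at most $2^{-r}$. In particular, a correct output is close.

Draw one candidate $\gamma(H)$ for every $H$, independently. The function $\gamma$ is independent of the target, and it need not be a legal teacher.

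**Claim.** Run the learner with $\gamma$ in place of the teacher, and measure the hypothesis register at a fixed time $e$. The probability that all levels are tame and the result is close is at most
$$\alpha^2:=r\ell\,2^b\,2^{-q}\exp(q/2).$$

**Proof.** If $p$ and $i$ witness that $H$ is close, then $j(H,p)\ge1$. Fix a level $(i,j)$. Fix $\gamma$ and all tuples other than $\pi^{i,j}$, in any way that makes this level tame. Let $\varepsilon$ be the probability that the measured $H$ is close, with module $i$ and some state $p$ with $j(H,p)=j$ as witnesses.

The run can be simulated with at most $M$ test queries to $\pi^{i,j}$. After measuring $H$, pick one of its at most $2^b$ states $p$ at random. Draw $q$ pairs from $D_{H,p}$, and output the tests given by Lemma 4.3 (3).

If $p$ is a witness as above, then each new test is true and disjoint from the earlier ones with probability at least $1/2-1/4$. By Lemma 4.2,
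$$\varepsilon\,2^{-b}\,4^{-q}\le8^{-q}\exp\big(CM\sqrt{f/w}\big)=8^{-q}\exp(q/2).$$
Averaging over the fixed data and summing over the $r\ell$ levels proves the claim. □ Claim

We turn $\gamma$ into a legal teacher in two steps. Fix the target, and let $B$ be the set of hypotheses $H$ that are not close and for which $\gamma(H)$ is not a counterexample.

- Obtain $\gamma'$ from $\gamma$ by redrawing $\gamma(H)$ for each $H\in B$, conditioned on being a counterexample.
- Obtain $\gamma''$ from $\gamma'$ by giving legal answers to all close hypotheses.

Then $\gamma''$ is a legal teacher for this target. For each $H$, the distribution of $\gamma'(H)$ does not depend on whether $H\in B$, and different hypotheses are treated independently. So, given the target, $\gamma'$ is independent of $B$.

Defer the learner's measurements, and regard its membership queries as part of the unitary operations between equivalence queries. Let $\psi_e$, $\psi'_e$, and $\psi''_e$ be its states at time $e$ with $\gamma$, $\gamma'$, and $\gamma''$ respectively. Each $H$ lies in $B$ with probability at most $2^{-r}$, independently of $\psi'_e$. Hence $\mathbf E\|P_B\psi'_e\|^2\le2^{-r}$, and Proposition 2.2 (3) gives
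$$\mathbf E\|\psi_e-\psi'_e\|\le2E\,2^{-r/2}.$$

Let $P$ project onto the close hypotheses. The functions $\gamma'$ and $\gamma''$ differ only on these, so the same proposition gives
$$\|P\psi''_{E+1}\|\le2\sum_{e\le E+1}\|P\psi'_e\|\le2\sum_{e\le E+1}\big(\|P\psi_e\|+\|\psi_e-\psi'_e\|\big).$$

With the teacher $\gamma''$, the learner succeeds with probability at most $\|P\psi''_{E+1}\|^2\le\|P\psi''_{E+1}\|$. Now average over the target as well. By the Claim and Jensen's inequality, the targets with all levels tame contribute at most $\alpha$ to the expectation of each $\|P\psi_e\|$. By Lemma 5.2, the average success probability is therefore at most
$$\frac1{10}+2(E+1)\big(\alpha+2E\,2^{-r/2}\big)\le\frac1{10}+2^{b+2}\alpha+\frac1{16}.$$

Since $\exp(1/2)<2$ and $q/b=\Omega(n^{1/5})$, the middle term tends to zero. So for some target and some legal teacher the learner succeeds with probability below $2/3$. This contradicts Definition 2.1. □

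**Corollary 5.3.** Let $k$ be at most polynomial in $n$, and let $m=2n$. Every polynomial time quantum learner with dfa hypotheses asks $\Omega(kn^{3/2}/\log^2n)$ membership queries, even with quantum equivalence queries. The constant depends on the polynomials. On the other hand, $O(kn^{3/2})$ membership queries suffice.

We do not know whether the factor $\log^2n$ can be removed. In the opposite direction, the finite languages used in [5] show that quantum membership queries cannot save many classical equivalence queries.

**Theorem 5.4.** Let $h\ge1$, $m\ge n$, and $u=\lfloor(n-2)/(h+1)\rfloor$. If a quantum learner asks fewer than $u$ equivalence queries, all classical, and at most $M$ membership queries, then $(2M+1)^2\ge2k^h/(3n)$.

**Proof.** Choose $v_1,\dots,v_u\in\Sigma^h$ independently and uniformly. The language $\{1^{i-1}0v_i:1\le i\le u\}$ has a dfa with $u(h+1)+2\le n$ states. Call the set $1^{i-1}0\Sigma^h$ *group $i$*. The teacher returns the lexicographically first error in the first group on which the hypothesis errs. If there is no such group, it answers in any legal way.

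We may assume that there are exactly $u-1$ equivalence queries, and we regard the output as the $u$th hypothesis. If the output is correct, there is a least $e$ such that the $e$th hypothesis is correct on group $e$. Some fixed value of $e$ occurs in this role with probability at least $2/(3u)$.

In that event, all earlier equivalence queries are answered from $v_1,\dots,v_{e-1}$ alone, and the $e$th hypothesis reveals $v_e$. Given all $v_i$ with $i\ne e$, a membership query amounts to at most one query about equality with $v_e$. So Proposition 2.2 (4) gives $2/(3u)\le(2M+1)^2/k^h$. □

For a fixed alphabet, taking $h$ to be a large multiple of $\log n$ shows that a polynomial time quantum learner with classical equivalence queries needs $\Omega(n/\log n)$ of them. Thus, for a fixed alphabet and $m=2n$, the learner of Theorem 3.1 is simultaneously within a factor $O(\log n)$ of the optimum in equivalence queries, and within a factor $O(\log^2n)$ in membership queries, among all such learners with dfa hypotheses.
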